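# How Much Can a Stable Learner Remember About Its Augmentations? Sharp Spectral Bounds on the Augmentation Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic bounds for data augmentation charge a learner for what it remembers about the sampled transformations. Bouyahia, LeBlanc and Marchand bound this information through the group diameter, assuming that the learner is $C$-Lipschitz in total variation and that a minimal probability or a density ratio is under control. We remove the second assumption and determine, up to universal constants, what the first one implies. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of an augmented example. For every log-concave augmentation with $C^2\lambda_1\le1$, the largest possible information is of order $C(\sum_i i\lambda_i)^{1/2}$, and we also find its order for all larger $C$. Over arbitrary augmentations with a given spectrum, the worst case is of order $\sum_i\log(1+C\sqrt{i\lambda_i})$ and is attained by a finite group. In dimension $k$, a bound in terms of the diameter must therefore carry a factor $\sqrt k$ in the first case and $k$ in the second, and these factors suffice. For Gaussian augmentations, we show that the error which this information is meant to control obeys a diameter bound with no dimension factor.

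## 1 Introduction

Data augmentation encourages invariance by training a model on randomly transformed examples. Since only finitely many transformations are drawn, the model can overfit them, just as it can overfit the data.

Bouyahia, LeBlanc and Marchand [1] measure this effect by the mutual information between a sampled transformation and the learned model. It is the third term of their generalization bound, next to a distribution shift and a data-dependence term. They propose the group diameter $\Delta_{\mathcal G}$ as a common control parameter for all three.

For a learner whose output law is $C$-Lipschitz in total variation along orbits, their Propositions 6.3 and 6.4 state the bounds
$$
C^2\Delta_{\mathcal G}^2/\delta\qquad\text{and}\qquad \tfrac12\sqrt\beta\,C\Delta_{\mathcal G}\tag{1}
$$
on this information. Here $\delta$ is a minimal probability, and $1/\delta$ is at least the size of the group times the size of the hypothesis space. The constant $\beta$ bounds a density ratio, and it is infinite in the Gaussian example of [1]. These constants appear because total variation does not control KL-divergence for a single pair of distributions. We show that a Lipschitz family indexed by a finite-dimensional orbit behaves much better.

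**Contributions.** Theorem 5.1 gives the largest information compatible with the Lipschitz assumption, up to universal constants, for each log-concave augmentation and each $C$. Theorem 5.2 gives the worst case over all augmentations with a prescribed covariance spectrum. Neither involves $\delta$, $\beta$ or the hypothesis space. When $C^2\sum_i\lambda_i\le1$, the results read as follows.

| Augmentation in $\mathbb R^k$ | Largest information | Best bound through the diameter |
|---|---|---|
| Any given log-concave noise | $C\sqrt{\sum_i i\lambda_i}$ | $\sqrt k\,C\Delta_{\mathcal G}$ |
| Haar measure on a worst-case compact group | $C\sum_i\sqrt{i\lambda_i}$ | $k\,C\Delta_{\mathcal G}$ |

Thus (1) cannot be improved to any finite function of $C$ and $\Delta_{\mathcal G}$ alone. Proposition 6.1 shows that, for Gaussian noise, the dimension factor is an artifact of passing through mutual information.

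## 2 Related work

**Generalization under augmentation.** The bounds of [1] extend those of Xu and Raginsky [2] and Bu, Zou and Veeravalli [3]. Group averaging is analyzed in [4], and random subsets of transformations in [5]. For bounded losses, total variation can replace mutual information in generalization bounds [6]. Proposition 6.1 also covers unbounded sub-Gaussian losses.

**Information from stability.** The optimal reverse Pinsker inequality [7] improves $\sqrt\beta$ in (1) to order $1+\log\beta$. Comparing contraction coefficients [8] bounds the information by the largest total variation distance times the input entropy. These results still need a bounded density ratio or finite entropy.

The closest result without such conditions is due to Aras, Lee, Pananjady and Courtade [9]. For a log-concave input and a channel with Fisher information matrix at most $C^2I_k$, it gives the bound $C\sqrt{k\sum_i\lambda_i}$. Such channels are $C$-Lipschitz in total variation. The converse fails, as additive uniform noise shows. Theorem 5.1 uses only the weaker hypothesis, replaces $k$ by the index $i$, and has a matching lower bound.

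**Isoperimetry and localization.** Logarithmic isoperimetric inequalities for log-concave measures are known in terms of the diameter of the support [10, 11]. We need an averaged version that depends on the whole spectrum. We borrow from stochastic localization [11, 12] the idea of applying Gaussian isoperimetry to a posterior. Li and Zadik [13] give a related information-theoretic treatment of log-Sobolev inequalities. Our main external input is Guan's bound [14, 15].

Lemma A.1 uses the auxiliary variable of slice sampling [16], and its perimeter estimate parallels the lower bound for random partitions in [17]. Lemma A.2 is in the spirit of the Gaussian comparison in [18]. Theorem 5.2 uses chaining, which was combined with mutual information for a different purpose in [19].

## 3 Preliminaries

### 3.1 Notation

The letters $c,K$ denote positive universal constants that may change between lines, and $a\asymp b$ means $cb\le a\le Kb$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The letter $N$ denotes a standard Gaussian vector independent of the other variables. A vector is *isotropic* if it has mean zero and identity covariance. Output spaces are standard Borel.

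For $j\ge0$ we use the blocks of integers $J_j=[2^j,2^{j+1})$ and $J_j^-=(2^{j-1},2^j]$. Eigenvalues are listed in nonincreasing order and extended by zeros.

### 3.2 Known inequalities

Marginals of log-concave vectors are log-concave, and such vectors satisfy $\mathbb E|G|^2\le K(\mathbb E|G|)^2$ [20]. In (F1)–(F3), $\xi$ is isotropic and log-concave in $\mathbb R^d$.

**(F1)** For all $s>0$, $\;\mathbb E\big|\mathbb E[\xi\mid\sqrt s\,\xi+N]\big|^2\le K_0sd$, with $K_0$ universal. This is Guan's bound integrated in time [15, Lemma 2.3 and equations (9), (10)].

**(F2)** The differential entropy satisfies $h(\xi)\ge-Kd$. This is the slicing theorem [15, equations (3), (6)].

**(F3)** If $F$ is real-valued and 1-Lipschitz and $p\ge1$, then $\|F(\xi)-\mathbb EF(\xi)\|_p\le Kp\,d^{1/4}$. This is the exponential concentration given by the Poincaré inequality of [11].

**(F4)** Call $\rho$ *$t$-strongly log-concave* if its density times $e^{t|x|^2/2}$ is log-concave. Its covariance is then at most $I/t$, by the Brascamp–Lieb inequality. For smooth $f$ with values in $[0,1]$, the Bobkov–Bakry–Ledoux inequality [21] gives
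$$
\mathcal U\Big(\int f\,d\rho\Big)\le\int\mathcal U(f)\,d\rho+t^{-1/2}\int|\nabla f|\,d\rho .
$$
Here $\mathcal U$ is the Gaussian isoperimetric function. It is continuous, symmetric about $1/2$ and zero at $0$, and $\mathcal U(q)\ge c\,q\sqrt{\log(1/q)}$ for $q\le1/2$.

**(F5)** If $\mathbb E|X|^2<\infty$, then $I(X;\sqrt tX+N)=\frac12\int_0^t\mathrm{mmse}(X\mid\sqrt sX+N)\,ds$, and the integrand is nonincreasing [22]. Here $\mathrm{mmse}(X\mid Y)=\mathbb E|X-\mathbb E[X|Y]|^2$.

## 4 Problem setup

### 4.1 The augmentation term

A group $\mathcal G$ acts on a set $\mathcal Z\subseteq\mathbb R^k$ with the Euclidean metric. The learner receives independent examples $Z_1,\dots,Z_m\sim\mathcal D$ and transformations $G_1,\dots,G_n\sim\mathcal D_{\mathcal G}$, and outputs $W$. The group diameter is $\Delta_{\mathcal G}=\sup_z\mathbb E|Gz-z|$, and the orbit-averaged loss is $\ell_{\mathcal G}(w,z)=\mathbb E\,\ell(w,Gz)$.

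The part of the generalization gap due to sampling the transformations is
$$
\mathrm{gen}_{\rm aug}=\frac1{mn}\sum_{i,j}\mathbb E\big[\ell_{\mathcal G}(W,Z_i)-\ell(W,G_jZ_i)\big].
$$
If $\ell(w,Gz)$ is $R$-sub-Gaussian for all $w,z$, then Theorem 5.2 of [1] bounds this part by
$$
\frac R{mn}\sum_{i,j}\mathbb E\sqrt{2I^{Z_i}(G_j;W)},\tag{2}
$$
where $I^z$ denotes mutual information given $Z_i=z$. Let $P_{W|z,g}$ be the law of $W$ given $Z_i=z$ and $G_j=g$. We keep one hypothesis from the two propositions behind (1).

**Assumption 4.1.** For all $i,j,z,g,g'$, $\;\mathrm{TV}(P_{W|z,g},P_{W|z,g'})\le C|gz-g'z|$.

### 4.2 Worst-case information

**Definition 4.1.** For a random vector $V$, let $\mathcal I(V,C)$ be the supremum of $I(V;W)$ over all channels $(P_v)$ on the support of $V$ such that $\mathrm{TV}(P_v,P_{v'})\le C|v-v'|$.

Under Assumption 4.1, $P_{W|z,g}$ depends on $g$ only through $gz$, and it extends by continuity to the closure of the orbit. Hence
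$$
I^z(G_j;W)\le\mathcal I(Gz,C).
$$
Nothing smaller follows from the assumption. Indeed, take $\mathcal D=\delta_z$ and any admissible channel, and let the learner output independent draws $W_j\sim P_{G_jz}$ for $j\le n$. Every information term in (2) then equals that of the channel. For translations, and for the finite groups constructed below, the channel depends on $g$ alone, so the same learner works for every $\mathcal D$.

## 5 Sharp bounds on the augmentation mutual information

### 5.1 Log-concave augmentations

For a spectrum $\lambda$, define
$$
\Phi(\lambda,C)=\underbrace{\sum_{i:\,C^2\lambda_i>1}\log(C^2\lambda_i)}_{\Lambda}\;+\;\underbrace{\Big(\sum_i i\,\min\{1,C^2\lambda_i\}\Big)^{1/2}}_{\Psi}.
$$

**Theorem 5.1.** *For every $k$, every $C>0$, and every log-concave $V$ in $\mathbb R^k$ with covariance spectrum $\lambda$,*
$$
c\,\Phi(\lambda,C)\le\mathcal I(V,C)\le K\,\Phi(\lambda,C).
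$$
*Moreover, $\mathcal I(V,C)\le KC\sqrt{\sum_i i\lambda_i}$ for all $C$, and this is the exact order when $C^2\lambda_1\le1$.*

See Appendix B.1 for the proof.

**Remark 1 (scope).** The theorem covers additive Gaussian noise, Laplace noise, and noise uniform on any convex body. The lower bound holds for each such law separately. Two log-concave augmentations with the same covariance therefore allow the same amount of memorization, up to constants.

**Remark 2 (an extremal learner).** When $C^2\lambda_1\le1$, a learner that adds isotropic Gaussian noise of scale $1/C$ retains at most $\frac12C^2\sum_i\lambda_i$ nats. The worst case is linear in $C$. It is reached by a learner that, with a suitable probability, stores one dyadic block of principal components at constant relative precision.

### 5.2 Arbitrary groups

**Theorem 5.2.** *Every square-integrable $V$ in $\mathbb R^k$ with covariance spectrum $\lambda$ satisfies*
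$$
\mathcal I(V,C)\le K\sum_i\log\big(1+C\sqrt{i\lambda_i}\big).
$$
*Conversely, let $\lambda_1\ge\dots\ge\lambda_k>0$ and $C>0$. There is a finite abelian group acting transitively on a subset of $\mathbb R^k$ such that, for uniform $G$, the vector $Gz$ has spectrum $\lambda$ and*
$$
\mathcal I(Gz,C)\ge c\sum_i\log\big(1+C\sqrt{i\lambda_i}\big).
$$
*If $C^2\sum_i\lambda_i\le1$, the group acts by changing signs of coordinates.*

See Appendix B.2 for the proof.

**Remark 3 (three thresholds).** Fix $C$, take $\lambda_i=i^{-a}$, and let $k\to\infty$. The total variance stays bounded exactly when $a>1$. The worst-case information stays bounded exactly when $a>2$ for log-concave noise, and exactly when $a>3$ over arbitrary groups.

### 5.3 Applications

Two standard compact groups follow the log-concave formula, although their orbits are not convex.

**Corollary 5.1.** *Let $G$ be Haar distributed. Then $\mathcal I(Gz,C)\asymp\Phi(\lambda,C)$ in both of the following cases.*

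1. *Random rotations: $SO(k)$ acts on $\mathbb R^k$, $k\ge3$, and $\lambda_i=|z|^2/k$ for $i\le k$.*
2. *Random phases: the torus $\mathbb T^k$ acts coordinatewise on $\mathbb C^k$, and $\lambda$ lists the numbers $|z_i|^2$ in nonincreasing order.*

See Appendix B.3 for the proof.

## 6 What the group diameter controls

### 6.1 The information term

**Corollary 6.1.** *Let Assumption 4.1 hold in $\mathbb R^k$.*

1. *For translations by a log-concave vector, $I^z(G_j;W)\le K\sqrt k\,C\Delta_{\mathcal G}$. If the vector is centered with scalar covariance and $C\Delta_{\mathcal G}\le1$, some learner attains this order.*
2. *For Haar measure on a compact group, $I^z(G_j;W)\le Kk\,C\Delta_{\mathcal G}$. For every $k$ and $C\le1$, this order is attained by a group of sign changes acting on a subset of the unit sphere.*

See Appendix B.4 for the proof.

The lower bounds also hold with finite hypothesis spaces. Mutual information is the supremum over finite quantizations of the output, and quantization preserves Assumption 4.1. After quantization, the example in part 2 has $\delta>0$ and $\beta<\infty$. So even under all the hypotheses of [1], the information can be arbitrarily large while $C\Delta_{\mathcal G}$ is arbitrarily small.

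### 6.2 The gap itself

**Proposition 6.1.** *Let $Gz=z+G$, where $G$ is a centered Gaussian vector with any covariance. Suppose that Assumption 4.1 holds and that $\ell(w,Gz)$ is $R$-sub-Gaussian for all $w,z$. Then*
$$
|\mathrm{gen}_{\rm aug}|\le KR\,C\Delta_{\mathcal G}.
$$

See Appendix B.5 for the proof.

For example, take isotropic noise and $C\Delta_{\mathcal G}=k^{-1/4}$. Every admissible learner has $|\mathrm{gen}_{\rm aug}|\le KRk^{-1/4}$. For the learner of Corollary 6.1, the bound (2) is at least $cRk^{1/8}$.

## 7 Conclusion

Lipschitz stability in total variation is enough to bound the augmentation mutual information, and the sharp bounds weight each covariance eigenvalue by its rank. The diameter does not see these weights. It therefore cannot control the information uniformly in the dimension, even in cases where it controls the corresponding error. We have treated the Euclidean metric and have not computed the universal constants. Other norms, and Proposition 6.1 for general log-concave noise, are left open.

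## A Technical Lemmas

Fix a standard sequence of mollifiers $\varphi_r$. For a law $\mu$ with a density, put
$$
\mathrm{Per}(A)=\liminf_{r\to\infty}\int|\nabla(1_A*\varphi_r)|\,d\mu .
$$

**Lemma A.1.** *Let $X\sim\mu$ have a density on $\mathbb R^k$. Let $W$ be the output of a channel on $\mathbb R^k$ with $\mathrm{TV}(P_x,P_{x'})\le C|B(x-x')|$, for some matrix $B$. There are a $\sigma$-finite space $(\Omega,d\omega)$, sets $A_\omega\subseteq\mathbb R^k$, and a variable $\widetilde W$ that determines $W$, with the following properties.*

1. *Given $X=x$, the density of $\widetilde W$ is $\omega\mapsto1_{A_\omega}(x)$. This channel has the same total variation distances as $(P_x)$.*
2. *$\int\mathrm{Per}(A_\omega)\,d\omega\le\sqrt{2\pi}\,C\,\mathbb E|BN|$.*
3. *If $\mu=\mathbb E\mu_Y$ is a mixture of $t$-strongly log-concave laws, then $\mathrm{Per}(A)\ge\sqrt t\;\mathbb E\,\mathcal U(\mu_Y(A))$ for every Borel set $A$.*

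*Proof.* By continuity, the channel is dominated by a mixture $Q$ of its laws over a countable dense set. Take a jointly measurable density $p(w|x)$. Let $\widetilde W=(W,Up(W|X))$, with $U$ independent and uniform on $(0,1)$. Set $d\omega=Q(dw)\,du$ and $A_{(w,u)}=\{x:u<p(w|x)\}$ for $u>0$. Part 1 follows from $\int_0^\infty|1_{u<a}-1_{u<a'}|\,du=|a-a'|$.

Let $f_\omega=1_{A_\omega}*\varphi_r$. Part 1 gives $\int|f_\omega(x+v)-f_\omega(x)|\,d\omega\le2C|Bv|$. By Fatou's lemma,
$$
\int|\langle\nabla f_\omega(x),v\rangle|\,d\omega\le2C|Bv|.
$$
Averaging over $v=N$ gives $\int|\nabla f_\omega(x)|\,d\omega\le\sqrt{2\pi}\,C\,\mathbb E|BN|$. Integrate against $\mu$ and apply Fatou's lemma in $r$ to obtain part 2.

For part 3, apply (F4) to $1_A*\varphi_r$ and $\mu_Y$, and average over $Y$. Since $1_A*\varphi_r\to1_A$ almost everywhere, bounded convergence gives the claim. ∎

**Lemma A.2.** *Let $\mu$ be isotropic and log-concave on $\mathbb R^d$. Let $\nu$ be a probability measure with $\int(d\nu/d\mu)^2d\mu\le e^b$, where $b\ge1$.*

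1. *For real-valued 1-Lipschitz $F$, $\;\mathbb E_\nu F^2\le2\mathbb E_\mu F^2+Kb^2\sqrt d$.*
2. *If $\xi\sim\nu$ and $\mathbb E\,D_{\rm KL}(P_{\xi|U}\|\mu)\le H$ with $H>0$, then $\mathbb E|\mathbb E[\xi|U]|^2\le K\sqrt d\,(\sqrt H+b^2)$.*

*Proof.* Put $F_0=|F-\mathbb E_\mu F|$. Jensen's inequality, Cauchy–Schwarz and (F3) give
$$
\mathbb E_\nu F_0^2\le(\mathbb E_\nu F_0^{2b})^{1/b}\le e^{1/2}\|F_0\|_{L^{4b}(\mu)}^2\le Kb^2\sqrt d .
$$
Part 1 follows.

For part 2, let $\xi'\sim\mu$ and $Y=\xi'+N/\sqrt s$. Define $a(y)=\mathbb E[\xi'|Y=y]$ and $\bar a(x)=\mathbb E\,a(x+N/\sqrt s)$. The posterior and all its exponential tilts are $s$-strongly log-concave, so their covariances are at most $I/s$.

In particular, $\nabla a=s\,\mathrm{Cov}(\xi'|Y=y)$ has norm at most one, and $\bar a$ is 1-Lipschitz. By (F1) and Jensen's inequality, $\mathbb E_\mu|\bar a|^2\le K_0sd$. The covariance bound also controls the Hessian of the posterior's log-Laplace transform. Hence, for every $\theta$,
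$$
\mathbb E\,e^{\langle\theta,\xi'-\bar a(\xi')\rangle}\le\mathbb E\,e^{\langle\theta,\xi'-a(Y)\rangle}\le e^{|\theta|^2/(2s)}.
$$
The Donsker–Varadhan inequality, optimized over $\theta$, gives
$$
\Big|\int(x-\bar a(x))\,d\rho\Big|^2\le\frac2sD_{\rm KL}(\rho\|\mu)
$$
for every law $\rho$. Apply this to $\rho=P_{\xi|U}$, and apply part 1 to $|\bar a|$:
$$
\mathbb E|\mathbb E[\xi|U]|^2\le2\mathbb E_\nu|\bar a|^2+\frac{4H}s\le4K_0sd+Kb^2\sqrt d+\frac{4H}s .
$$
Choose $s=\sqrt{H/d}$. ∎

**Lemma A.3.** *Let $\mathbb E|X|^2<\infty$ and $Y=\sqrt tX+N$, with $N$ independent of $(X,U)$. Then $I(U;Y)\le\frac t2\,\mathbb E|\mathbb E[X|U,Y]|^2$.*

*Proof.* By (F5), $I(X;Y)\le\frac t2\mathbb E|X|^2$ and $I(X;Y|U)\ge\frac t2\mathrm{mmse}(X\mid U,Y)$. Now use $I(U;Y)=I(X;Y)-I(X;Y|U)$. ∎

**Lemma A.4.** *Let $W$ be the output of a $C$-Lipschitz channel with input $V$, and let $\sigma^2=\mathbb E|V-\mathbb EV|^2$. Let $T$ be a discrete function of $V$, and let $q>0$ satisfy $\sum_\tau q(\tau)\le1$. Then*
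$$
I(T;W)\le\sqrt2\,C\sigma\,\big(3+\|\log q(T)\|_2\big).
$$

*Proof.* Let $p$ be the law of $T$, and let $V'$ be an independent copy of $V$. We have $dP_{W|T=\tau}/dP_W\le1/p(\tau)$. Also, $x\log x\le(1+\log\beta)(x-1)_+$ whenever $0\le x\le\beta$ and $\beta\ge1$. Therefore
$$
D_{\rm KL}(P_{W|T}\|P_W)\le\Big(1+\log\frac1{p(T)}\Big)\mathrm{TV}(P_{W|T},P_W).
$$
The total variation distance is at most $C\,\mathbb E[\,|V-V'|\mid T]$, whose $L^2$ norm is at most $\sqrt2C\sigma$. Markov's inequality gives $\mathbb P(q(T)/p(T)>e^u)\le e^{-u}$, so $\|\log p(T)\|_2\le\|\log q(T)\|_2+\sqrt2$. Conclude by Cauchy–Schwarz. ∎

**Lemma A.5 (Gilbert–Varshamov).** *There is $c_0\in(0,1]$ such that every $\{\pm1\}^d$ has a subgroup $\mathcal C$ with the following properties: $\log|\mathcal C|\ge c_0d$; distinct elements differ in at least $c_0d$ coordinates; and a uniform element has pairwise independent uniform coordinates.*

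*Proof.* Take the row space of a uniform $\lceil d/2\rceil\times d$ matrix over $\mathbb F_2$. Some nontrivial combination of rows has weight at most $d/10$ with probability at most $2^{d/2+1}2^{-d}2^{0.47d}$. Some column is zero, or two columns coincide, with probability at most $d^22^{-d/2}$. For large $d$ both events can be avoided, which gives the three properties. For the remaining $d$, take the whole group and decrease $c_0$. ∎

## B Proofs

### B.1 Proof of Theorem 5.1

The claim is $\mathcal I(V,C)\asymp\Lambda+\Psi$. We work in an eigenbasis of the covariance, within the affine hull of $V$. Steps 1–4 prove that $\mathcal I(V,C)\le K\Theta$, where $\Theta=C\sqrt{\sum_ii\lambda_i}$. We may assume $\Theta>0$.

**Step 1: normalization.** Extend the channel to the whole space by composing it with the nearest-point projection onto the convex support of $V$. Let $\xi_i=(V_i-\mathbb EV_i)/\sqrt{\lambda_i}$. Append independent standard Gaussian coordinates to $\xi$, with $\lambda_i=0$, until the last block $J_j$ is complete.

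Write $\xi^{(j)}$ for block $J_j$ of $\xi$, set $X^{(j)}=2^{-j/2}\xi^{(j)}$, and let $\mu$ be the law of $X$. Then $V=\mathbb EV+BX$, where $B$ is diagonal with entry $\sqrt{2^j\lambda_i}$ for $i\in J_j$. In particular, $C\,\mathbb E|BN|\le\Theta$.

Replace $W$ by the variable $\widetilde W$ of Lemma A.1, which can only increase the information. Now $W$ has law $\mu(A_\omega)\,d\omega$, and the law of $X$ given $W$ is $\mu(\cdot\mid A_W)$. Thus
$$
I(X;W)=\mathbb E\log\frac1{\mu(A_W)},\qquad\int\mathrm{Per}(A_\omega)\,d\omega\le\sqrt{2\pi}\,\Theta.\tag{3}
$$
For $l\ge7$ and $M=2^l$, define
$$
\Omega_l=\{\omega:M\le\log(1/\mu(A_\omega))<2M\},\qquad\pi_l=\mathbb P(W\in\Omega_l).
$$
We will show that
$$
M\pi_l\le K\int_{\Omega_l}\mathrm{Per}(A_\omega)\,d\omega+\frac\Theta M.\tag{4}
$$
This is immediate if $\pi_l<\Theta/M^2$, so assume otherwise.

Primes on $\mathbb P$, $\mathbb E$ and $I$ denote conditioning on $W\in\Omega_l$. Under $\mathbb P'$, the law of $X$ is $\nu=\phi\mu/\pi_l$, where $\phi(x)=\mathbb P(W\in\Omega_l|X=x)$. The Lipschitz condition gives $\mathrm{Var}_\mu\phi\le C^2\sum_i\lambda_i\le\Theta^2$. Hence
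$$
\int(d\nu/d\mu)^2d\mu\le1+M^4=:e^b .
$$
By Jensen's inequality, $D_{\rm KL}(\nu\|\mu)\le b$, and the displayed bound also holds for the marginals of each block. Note that $1\le b\le M/4$ and $b^2\le K\sqrt M$.

**Step 2: a noisy observation reveals little about $W$.** Let $Y=\sqrt tX+N$ with $0<t\le M$. We claim that
$$
I'(W;Y)\le K_1\sqrt{tM}\tag{5}
$$
for a universal $K_1$.

Lemma A.2(1), applied to the norm of $\xi^{(j)}$, gives
$$
v_j:=\mathbb E'|X^{(j)}|^2\le2+Kb^22^{-j/2}.
$$
The capacity of the Gaussian channel then gives
$$
I_j:=I'(X^{(j)};Y^{(j)})\le2^{j-1}\log(1+2^{-j}tv_j)\le\min\big\{\sqrt{2^jtv_j},\;tv_j\big\}.
$$
Consequently,
$$
\sum_{j<l}I_j\le K\sqrt t\,(\sqrt M+bM^{1/4})\le K\sqrt{tM},\qquad I_j\le Kt\ \text{ for } j\ge l.\tag{6}
$$

The second estimate is not summable in $j$, so we improve it. Let $U_j=(W,Y^{(0)},\dots,Y^{(j)})$ and $U_{-1}=W$. For $j\ge l$, the chain rule gives
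$$
\begin{aligned}
\mathbb E'D_{\rm KL}(P_{X|U_j}\|\mu)&=\mathbb E'\log\frac1{\mu(A_W)}+I'(X;Y^{(0)},\dots,Y^{(j)}\mid W)\\
&\le2M+\sum_{j'\le j}I_{j'}\le KM(1+j-l).
\end{aligned}
$$
The first inequality uses that the noise blocks are independent of each other and of $(X,W)$. The second uses (6).

The same bound holds for the marginal of block $j$. Lemma A.3, followed by Lemma A.2(2) for $\xi^{(j)}$, now yields
$$
I'(U_{j-1};Y^{(j)})\le\frac t2\,2^{-j}\cdot K2^{j/2}\Big(\sqrt{M(1+j-l)}+b^2\Big)\le Kt\sqrt{(1+j-l)\,2^{l-j}}.
$$
These terms sum to at most $Kt$. For $j<l$, data processing gives $I'(U_{j-1};Y^{(j)})\le I_j$. Since $I'(W;Y)\le\sum_jI'(U_{j-1};Y^{(j)})$ by the chain rule, (5) follows.

**Step 3: the sets stay small under the posterior.** Take $t=\eta M$, where $\eta\le1$ is a universal constant with $K_1\sqrt\eta\le1/4$. Let $\mu_y$ be the law of $X$ given $Y=y$ under the unconditioned measure $\mathbb P$. It is $t$-strongly log-concave. Put $T=\log(1/\mu_Y(A_W))$.

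By Bayes' rule, $dP_{Y|W=\omega}/dP_Y=\mu_y(A_\omega)/\mu(A_\omega)$. Hence
$$
\mathbb E'\log\frac{\mu_Y(A_W)}{\mu(A_W)}=I'(W;Y)+D_{\rm KL}(P'_Y\|P_Y)\le\frac M4+b\le\frac M2,
$$
so $\mathbb E'T\ge M/2$. The same formula gives $\mathbb E'[\mu(A_W)/\mu_Y(A_W)]\le1$, so
$$
\mathbb E'(T-2M)_+\le\mathbb E'e^{T-2M}\le1 .
$$
Together these imply $M/2\le M/4+2M\,\mathbb P'(T\ge M/4)+1$. Therefore $\mathbb P'(T\ge M/4)\ge1/16$.

The joint law of $(Y,W)$ is $P_Y(dy)\,\mu_y(A_\omega)\,d\omega$. By Lemma A.1(3) and (F4),
$$
\int_{\Omega_l}\mathrm{Per}(A_\omega)\,d\omega\ge\sqrt t\,\pi_l\,\mathbb E'\big[e^T\mathcal U(e^{-T})\big]\ge c\sqrt{tM}\,\pi_l=c\sqrt\eta\,M\pi_l .
$$
This proves (4).

**Step 4: summation.** For $q\ge e^{-128}$ we have $\log(1/q)\le129(1-q)$. Also, with $X'$ an independent copy of $X$,
$$
\int\mu(A_\omega)(1-\mu(A_\omega))\,d\omega=\mathbb E\,\mathrm{TV}(P_X,P_{X'})\le\sqrt2\,\Theta .
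$$
Combining this with (3) and (4) gives
$$
I(X;W)\le129\sqrt2\,\Theta+\sum_{l\ge7}2^{l+1}\pi_l\le K\Theta .
$$

**Step 5: large eigenvalues.** Let $r=\#\{i:C^2\lambda_i>1\}$, so that $r\le\sqrt2\,\Psi$. Put $O=(CV_i+N_i)_{i\le r}$. Then
$$
I(V;W)\le I(V;O)+I(V;W|O),\qquad I(V;O)\le\tfrac12(\Lambda+r).
$$
Given $O$, the vector $V$ is log-concave. Its conditional covariance $\Sigma$ satisfies $\mathbb E\Sigma_{ii}\le\min\{\lambda_i,C^{-2}\}$. Ky Fan's principle gives $\sum_{i\ge q}\lambda_i(\Sigma)\le\sum_{i\ge q}\Sigma_{ii}$ for every $q$. Summing over $q$ gives $\sum_ii\lambda_i(\Sigma)\le\sum_ii\Sigma_{ii}$.

Apply Steps 1–4 conditionally on $O$ and use Jensen's inequality. This gives $I(V;W|O)\le K\Psi$, which completes the upper bound.

**Step 6: the lower bound.** For $2^j\le k$, set
$$
y_j=\min\{1,C^2\lambda_{2^j}\},\qquad\Gamma^2=\sum_j4^jy_j,\qquad p_j=\frac{2^jy_j}{2\Gamma}.
$$
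Grouping indices into the blocks $J_j$ gives $\Psi^2\le2\Gamma^2$. Moreover,
$$
\Big(\sum_j2^jy_j\Big)^2\le2\sum_j2^jy_j\sum_{j'\le j}2^{j'}\le4\Gamma^2,
$$
so $\sum_jp_j\le1$.

With probability $p_j$, let the channel output $j$ together with $(\xi_i+N_i)_{i\in J_j^-}$. With the remaining probability it outputs a blank. The total variation distance between two unit Gaussians is at most the distance between their means. For inputs differing by $v$, we therefore have
$$
\mathrm{TV}\le\sum_j\frac{p_j\,|v_{J_j^-}|}{\sqrt{\lambda_{2^j}}}\le C|v|\Big(\sum_j\frac{p_j^2}{y_j}\Big)^{1/2}=\frac C2|v| .
$$
By (F1) and (F5), a block of size $d$ carries information at least $\frac d2\int_0^1(1-K_0s)_+\,ds\ge cd$. Hence
$$
\mathcal I(V,C)\ge c\sum_jp_j2^j\ge c\,\Psi .
$$

Finally, the channel $V\mapsto O$ of Step 5 is $C$-Lipschitz. By (F2),
$$
I(V;O)\ge h(CV_1,\dots,CV_r)-h(N_1,\dots,N_r)\ge\tfrac12\Lambda-Kr .
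$$
Since $r\le\sqrt2\,\Psi\le K\,\mathcal I(V,C)$, it follows that $\Lambda\le K\,\mathcal I(V,C)$. ∎

### B.2 Proof of Theorem 5.2

The claim is that the worst case has order $\sum_i\log(1+C\sqrt{i\lambda_i})$.

**A linear bound.** In any orthonormal basis, let $s_i^2=\mathrm{Var}\,V_i$ and $\sigma_j^2=\sum_{i\in J_j}s_i^2$. We first prove
$$
I(V;W)\le KC\sum_j2^j\sigma_j.\tag{7}
$$
Let $\xi_i=(V_i-\mathbb EV_i)/s_i$, with $\xi_i=0$ if $s_i=0$ or $i>k$. Define
$$
T_l=\big(\lfloor(2^l/i)^2\xi_i\rfloor\big)_{1\le i<2^l},\qquad q_l(\tau)=\prod_{i<2^l}\frac1{3(1+|\tau_i|)^2}.
$$
The weights $q_l$ sum to at most one. Minkowski's inequality gives
$$
\|\log q_l(T_l)\|_2\le\sum_{i<2^l}\Big(\log3+4\log\frac{2^l}i+2\|\log(2+|\xi_i|)\|_2\Big)\le K2^l .
$$
Let $D_l^2=\mathrm{mmse}(V\mid T_0,\dots,T_l)$. For $i<2^l$, the variable $T_l$ determines $V_i$ to within $s_i(i/2^l)^2$. Hence
$$
D_l\le\sum_j\sigma_j\min\{1,4^{j+1-l}\},\qquad\sum_{l\ge0}2^lD_l\le6\sum_j2^j\sigma_j .
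$$
Apply Lemma A.4 conditionally on $T_0,\dots,T_{l-1}$ and use Cauchy–Schwarz:
$$
I(T_l;W\mid T_0,\dots,T_{l-1})\le KC\,2^lD_{l-1}.
$$
The sequence $(T_l)$ determines $V$, and $T_0$ is constant. Summing over $l\ge1$ proves (7).

**The upper bound.** Center $V$ and use an eigenbasis. Let $T$ record $\lfloor C\sqrt i\,V_i\rfloor$ for those $i$ with $C^2i\lambda_i>1$. The same weights and Jensen's inequality show that each recorded coordinate has entropy at most
$$
\log3+2\log(2+C\sqrt{i\lambda_i})\le K\log(1+C\sqrt{i\lambda_i}).
$$
Moreover, $\mathbb E\,\mathrm{Var}(V_i|T)\le\lambda_i':=\min\{\lambda_i,1/(C^2i)\}$, and $\lambda'$ is nonincreasing. Apply (7) conditionally on $T$, use Jensen's inequality, and compare $2^j$ with the indices in $J_j^-$:
$$
I(V;W|T)\le KC\sum_j2^{3j/2}\sqrt{\lambda'_{2^j}}\le KC\sum_i\sqrt{i\lambda_i'}=K\sum_i\min\{1,C\sqrt{i\lambda_i}\}.
$$
Since $I(V;W)\le H(T)+I(V;W|T)$, the upper bound follows.

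**The construction.** For $2^j\le k$, take the subgroup $\mathcal C_j$ of Lemma A.5 on the coordinates $J_j^-$. Put
$$
\alpha_j=C\sqrt{c_0|J_j^-|\lambda_{2^j}},\qquad r_j=1+\lfloor\log_2\max\{1,\alpha_j\}\rfloor,\qquad p_j=\min\{1,\alpha_j\}.
$$
Embed $(\epsilon_1,\dots,\epsilon_{r_j})\in\mathcal C_j^{r_j}$ into this block by
$$
v_i=\kappa_j\sqrt{\lambda_i}\sum_{s=1}^{r_j}2^{-s}\epsilon_{s,i},\qquad\kappa_j=\Big(\sum_{s=1}^{r_j}4^{-s}\Big)^{-1/2}\ge1 .
$$
For each remaining coordinate, embed $\{\pm1\}$ as $\pm\sqrt{\lambda_i}$. Let $\mathcal G$ be the product of all these groups, acting on its embedded copy by multiplication. By pairwise independence, $Gz$ has covariance $\mathrm{diag}(\lambda)$ for every $z$ in this copy.

Suppose that $g$ and $g'$ differ in factor $j$. Then $gz$ and $g'z$ differ in at least $c_0|J_j^-|$ coordinates, each by at least $2^{1-r_j}\sqrt{\lambda_{2^j}}$. So
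$$
C|gz-g'z|\ge2^{1-r_j}\alpha_j\ge p_j .
$$

The channel draws one uniform $U\in[0,1]$. It outputs $U$ and every factor $j$ of $g$ with $U\le p_j$. The total variation distance between the outputs for $g$ and $g'$ is at most the largest $p_j$ among the factors where they differ. The channel is therefore $C$-Lipschitz. Its information is
$$
\sum_jp_jr_j\log|\mathcal C_j|\ge c\sum_j2^j\log(1+\alpha_j)\ge c\sum_i\log(1+C\sqrt{i\lambda_i}).
$$
The last step uses $C\sqrt{i\lambda_i}\le K\alpha_j$ for $i\in J_j$.

If $C^2\sum_i\lambda_i\le1$, then every $\alpha_j\le1$ and every $r_j=1$, so the action is by sign changes. ∎

### B.3 Proof of Corollary 5.1

We use two observations. First, if $F$ is 1-Lipschitz on the support of $V$, then $\mathcal I(F(V),C)\le\mathcal I(V,C)$, by composing channels with $F$.

Second, multiplying $\lambda$ or $C^2$ by a constant $a\ge1$ changes $\Phi$ by a bounded factor. Indeed, $\Psi$ grows by at most a factor $\sqrt a$, and $\Lambda$ grows by at most
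$$
\#\{i:aC^2\lambda_i>1\}\log a\le\sqrt{2a}\,\Psi\log a .
$$

**Rotations.** Rescale so that $|z|=1$. The first $k-2$ coordinates of $Gz$ are uniform in a ball, with covariance $I/k$. Theorem 5.1 gives the lower bound.

Conversely, extend a $C$-Lipschitz channel on the sphere to the unit ball by
$$
P_x'=\alpha(x)P_{\hat x}+(1-\alpha(x))P_z,\qquad\hat x=x/|x|,\quad\alpha(x)=\min\{1,2|x|\}.
$$
For $|x|\le|y|$,
$$
\mathrm{TV}(P_x',P_y')\le2C|x|\,|\hat x-\hat y|+4C|x-y|\le6C|x-y|.
$$
Let $X$ be uniform in the ball, so that its covariance is $I/(k+2)$. Conditioning on $|X|$ gives $I(X;W')\ge\mathbb P(|X|\ge\frac12)\,I(Gz;W)$. Hence $\mathcal I(Gz,C)\le2\,\mathcal I(X,6C)$, and Theorem 5.1 applies.

**Phases.** Through the arc-length parametrization, $Gz$ is a 1-Lipschitz image of the uniform law on $\prod_i[-\pi|z_i|,\pi|z_i|]$. Conversely, the map $gz\mapsto(\frac2\pi|z_i|\,|\arg g_i|)_i$ is 1-Lipschitz and sends $Gz$ to the uniform law on $\prod_i[0,2|z_i|]$. Apply Theorem 5.1 to both boxes. ∎

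### B.4 Proof of Corollary 6.1

For log-concave translations, $\sum_i\lambda_i\le\mathbb E|G|^2\le K\Delta_{\mathcal G}^2$ and $\sum_ii\lambda_i\le k\sum_i\lambda_i$. Theorem 5.1 gives the upper bound. In the centered scalar case, $\lambda_i\asymp\Delta_{\mathcal G}^2/k$, so $\Psi\ge c\sqrt k\,C\Delta_{\mathcal G}$ when $C\Delta_{\mathcal G}\le1$.

For Haar measure, $Gz$ and $Ggz$ have the same law for every $g$. Hence
$$
|gz-g'z|\le\mathbb E|gz-Gz|+\mathbb E|Gz-g'z|\le2\Delta_{\mathcal G}.
$$
It follows that $\sum_i\sqrt{i\lambda_i}\le k\sqrt{\sum_i\lambda_i}\le2k\Delta_{\mathcal G}$, and Theorem 5.2 gives the upper bound. Its construction with $\lambda_i=1/k$ lies on the unit sphere, so $\Delta_{\mathcal G}\le2$. The information in that construction is at least $ckC$. ∎

### B.5 Proof of Proposition 6.1

Fix $i,j$ and condition on $Z_i=z$. Write $G_j=BX$, with $X\sim\mu$ standard Gaussian. Put
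$$
f_w(x)=\ell_{\mathcal G}(w,z)-\ell(w,z+Bx).
$$
Each $f_w$ is centered and $R$-sub-Gaussian under $\mu$. Since $I(X;W)<\infty$ by Theorem 5.1, the variable $f_W(X)$ is integrable. Lemma A.1 gives
$$
\mathbb Ef_W(X)=\int\Big(\int_{A_\omega}f_w\,d\mu\Big)d\omega,\qquad\omega=(w,u).
$$

For a set $A$, let $q=\min\{\mu(A),1-\mu(A)\}$. The integrals of $f_w$ over $A$ and over its complement have equal magnitude. Apply the Donsker–Varadhan inequality to $\mu$ conditioned on the smaller set, and then use (F4) and Lemma A.1(3) with $t=1$:
$$
\Big|\int_Af_w\,d\mu\Big|\le Rq\sqrt{2\log(1/q)}\le KR\,\mathcal U(\mu(A))\le KR\,\mathrm{Per}(A).
$$
By Lemma A.1(2),
$$
|\mathbb Ef_W(X)|\le KRC\,\mathbb E|BN|=KRC\Delta_{\mathcal G}.
$$
Averaging over $z$, $i$ and $j$ finishes the proof. ∎
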